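# On Attaining the Bound of All Restricted Lagrangian Cuts with Few Scenario Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many scenario integer programs must be solved to obtain the strength of restricted Lagrangian cuts in two-stage stochastic integer programming. Given $M$ Benders cuts per scenario, consider the bound obtained from all Lagrangian cuts whose coefficients lie in the span of any $K$ of them. We attain this bound, up to $\epsilon$ times the integrality gap of the scenario subproblems, with $O(\epsilon^{-1}K\log(nM/\epsilon))$ subproblems per scenario, where $n$ is the number of first-stage variables. The count is independent of the number of scenarios and of the numerical data. We prove a matching lower bound for deterministic algorithms, and a nearly matching one for randomized algorithms. By contrast, any method that adds only the restricted cuts themselves may need on the order of $(M/K)^K$ subproblems. We also give a polynomial-time version for convex combinations of Benders cuts, and a version that competes with the best $K$-dimensional subspace when no candidate vectors are given.

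## 1 Introduction

We study the cost of computing strong lower bounds for the two-stage stochastic integer program (SIP)

$$z_{\rm IP}=\min\Big\{c^\top x+\sum_{s\in S}p_sQ_s(x):x\in P\cap X\Big\},\tag{1}$$

$$Q_s(x)=\min\{(q^s)^\top y:W^sy\ge h^s-T^sx,\ y\in Y\}.\tag{2}$$

Here $P\subseteq\mathbb R^n$ is a polytope, $X$ and $Y$ impose integrality on some of the variables, and $S$ is a finite set of scenarios with probabilities $p_s>0$.

Benders cuts come from the linear programming (LP) relaxation of (2). They are cheap, but give only the LP bound $z_{\rm LP}$. Dual decomposition [7] gives a bound $z_D$ that is often much stronger, at the price of solving many single-scenario mixed-integer programs (MIPs). Zou et al. [21] and Rahmaniani et al. [18] use these MIPs to derive Lagrangian cuts for the Benders model.

Chen and Luedtke [8] prove that all Lagrangian cuts together give exactly $z_D$. To reduce the number of MIPs, they separate cuts in the span of $K$ earlier Benders cuts, chosen by recency or by an auxiliary MIP. With $K=20$, this reduces the average gaps of their three test classes from 24–44% to 0.7–3%. Their convergence theorem is asymptotic and assumes that the subspace never changes. It leaves open how the subspace should be chosen, and how many MIPs are needed to do as well as the best choices.

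Other work reduces the cost by batching or aggregating scenarios [15, 16], by progressive hedging [5], by decision rules for the multipliers [9], or by aggregating nonanticipativity constraints [12]. The worst-case bounds we know of come from black-box convex optimization. Dong et al. [10] give a method that, applied to the Lagrangian dual, needs about $n$ MIPs per scenario up to logarithmic factors. This drops to about $K$ for a single subspace fixed in advance. Mirror descent [17] has a mild dependence on dimension and can exploit sparsity [1]. Its iteration bound, however, is polynomial in the range of the cuts over $P$, which can be arbitrarily large compared with the gap to be closed.

Let $z_K$ be the bound from the Lagrangian cuts of *all* subspaces spanned by $K$ out of $M$ given vectors. No rule for selecting such subspaces can exceed it, however long it runs. Let $\Delta$ be the average over scenarios of an upper bound on the integrality gap of the scenario MIP. Precise definitions are in Section 2. Our contributions are the following.

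1. We attain $z_K-\epsilon\Delta$ in $O(\epsilon^{-1}K\log(nM/\epsilon))$ rounds, each solving one LP and one MIP per scenario (Theorem 5). More generally, the bound from any $N$ candidate cuts per scenario is attained in $O(\epsilon^{-1}\log(N/\epsilon))$ rounds, without determining which candidates are valid (Theorem 3).
2. We show that $\Omega(\epsilon^{-1}K\log M)$ MIPs per scenario are necessary when $M\ge(K/\epsilon)^2$, and that randomization saves at most a factor $O(\log(1/\epsilon))$ (Theorem 8). Methods whose cuts stay in the subspaces can be exponentially slower (Proposition 9).
3. The LPs in Theorem 5 have size exponential in $K$. For strengthened convex combinations of $K$ Benders cuts we give a method with LPs of polynomial size (Theorem 6).
4. Without any given vectors, we match the best $K$-dimensional subspace common to the scenarios using $\tilde O(K(n+|S|)/\epsilon)$ MIPs in total (Theorem 7).

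The method tests an average of many candidate cuts. The LP relaxation limits how badly any one candidate can be violated. So if the average is significantly violated, the violating solution refutes candidates of substantial total weight. If it is not, a small shift makes the average a strong valid cut.

Several ingredients have precedents. Eliminating candidates in bulk is the idea of the halving algorithm [14]. Our master problem is a level method [13, 3] with an entropy objective, as in totally corrective boosting [19]. One-sided bounds on violations appear in the analysis of multiplicative weights [2]. The shrinking argument in Proposition 4 is related to that of Blum and Kalai [4].

## 2 Preliminaries

### 2.1 Cuts and Scenario Subproblems

Let $f_s(x)$ be the value of the LP relaxation of (2), and let $Z_s=\{x\in P\cap X:Q_s(x)<\infty\}$. We assume that the data are rational, that $Z_s\neq\emptyset$, and that $f_s$ is finite on $P$. On $P$, the function $f_s$ is then a maximum of finitely many affine functions, and $f_s\le Q_s$.

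A *cut* is an affine function $a$, read as the inequality $\theta_s\ge a(x)$. Its gradient is its *slope*. As in the experiments of [8], we do not use feasibility cuts. A cut is *valid* for scenario $s$ if $a\le Q_s$ on $Z_s$. Valid cuts $(a_s)_{s\in S}$ *certify* a number $L$ if

$$c^\top x+\sum_s p_sa_s(x)\ge L\qquad\text{for all }x\in P.$$

By LP duality there are cuts $b_s^0$, with $b_s^0\le f_s$ on $P$, that certify $z_{\rm LP}$.

A *solve* takes a scenario $s$ and a cut $a$. It returns an optimal solution $x^s$ of the scenario MIP

$$v_s(a)=\max\{a(x)-Q_s(x):x\in Z_s\},\tag{3}$$

together with $Q_s(x^s)$. The cut $a-v_s(a)$ is valid, and is the Lagrangian cut with the slope of $a$.

An algorithm knows $c$, $p$, $P$ and an LP description of each $f_s$. It learns about $Q_s$ only through solves, and we count the solves.

### 2.2 The Bound of a Family of Cuts

For families of cuts $\mathcal A=(\mathcal A_s)_{s\in S}$, define

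$$g_s(x)=\max\big\{f_s(x),\ \sup\{a(x):a\in\mathcal A_s\text{ valid}\}\big\},\qquad z(\mathcal A)=\min_{x\in P}\Big\{c^\top x+\sum_sp_sg_s(x)\Big\}.\tag{4}$$

The families may contain invalid cuts. Only the valid ones contribute to $z(\mathcal A)$.

The *depth* of a cut is $\max_{x\in P}(a(x)-f_s(x))$. The depth of a Lagrangian cut is exactly the additive integrality gap of the MIP (3) that produces it. Fix numbers $\Delta_s>0$, call a cut *admissible* if its depth is at most $\Delta_s$, and put

$$\Delta=\sum_sp_s\Delta_s,\qquad w_s=p_s\Delta_s/\Delta .$$

If $\Delta_s$ bounds the integrality gap of (3) for every $a$, then all valid cuts are admissible. A finite bound of this kind exists whenever $P=\operatorname{conv}(Z_s)$, as in the test problems of [8]. Our results also hold for smaller $\Delta_s$. The error is then smaller, and the comparison is with the cuts of depth at most $\Delta_s$.

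Suppose each scenario has a *dictionary* of at most $M$ vectors, such as the slopes of its Benders cuts. For $1\le K\le M$, define $z_K=z(\mathcal A)$, where $\mathcal A_s$ contains all admissible cuts whose slope is a linear combination of at most $K$ dictionary vectors. The coefficients of the combination are unrestricted.

An *aggregate* of $\mathcal A_s$ is a cut

$$\bar a_s=b_s+\sum_{a\in\mathcal A_s}\mu_{s,a}\,a,\qquad \mu_s\ge0,\quad |\mu_s|:=\sum_a\mu_{s,a}\le1,\quad b_s\le(1-|\mu_s|)f_s\ \text{ on }P,\tag{5}$$

where $b_s$ is affine and $\mu_s$ has finite support.

**Proposition 1.** *If $z(\mathcal A)>L$, then $L$ is certified by aggregates whose weights are supported on valid cuts.*

*Proof.* For each $x\in P$ we can choose, for every $s$, a valid member of $\mathcal A_s$ or an affine piece of $f_s$, so that the resulting affine objective exceeds $L$ near $x$. By compactness, finitely many of these affine objectives have a maximum that exceeds $L$ on all of $P$. By the minimax theorem, some convex combination of them is at least $L$ on $P$. Its term for scenario $s$ has the form (5). ∎

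Throughout, $0<\epsilon\le1/2$.

## 3 Aggregation of Candidate Cuts

In this section each $\mathcal A_s$ is a known set of at most $N$ admissible cuts. One could compute $z(\mathcal A)$ by testing every candidate, at $N$ solves per scenario. We show that logarithmically many solves suffice to approximate it.

We measure the spread of a weight vector by a piecewise linear entropy. Let $J=\lceil\log_2(4N/\epsilon)\rceil$ and

$$\phi(t)=\sum_{j=1}^J\min\{t,2^{-j}\},\qquad H(\mu_s)=\sum_{a\in\mathcal A_s}\phi(\mu_{s,a}).$$

The function $H$ is concave, and $0\le H(\mu_s)\le J$ for weights as in (5). We write $\mu_s(B)=\sum_{a\in B}\mu_{s,a}$.

**Proposition 2.** *Let $\mu_s,\mu_s'$ be weights as in (5), and suppose that $\mu_s'$ vanishes on $B\subseteq\mathcal A_s$. Then*

$$2H\Big(\frac{\mu_s+\mu'_s}2\Big)\ge H(\mu_s)+H(\mu_s')+\mu_s(B)-\frac\epsilon4 .$$

*Proof.* For $t\in[0,1]$, telescoping gives

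$$2\phi(t/2)-\phi(t)=t-\min\{t,2^{-J}\}\ge t-2^{-J}.$$

Apply this to the coordinates in $B$ and concavity to the others. Then use $N2^{-J}\le\epsilon/4$. ∎

---

**Algorithm 1: Aggregation of candidate cuts.**

Initialize $L\leftarrow z_{\rm LP}$, with incumbent cuts $(b_s^0)$. Repeat the following steps.

1. Maximize $\sum_sw_sH(\mu_s)$ over aggregates (5) that put no weight on deleted cuts and satisfy
$$c^\top x+\sum_sp_s\bar a_s(x)\ge L+\epsilon\Delta\qquad\text{for all }x\in P.\tag{6}$$
If this problem is infeasible, return the incumbent.
2. For every $s$, solve (3) with $\bar a_s$ to obtain $x^s$ and $v_s=v_s(\bar a_s)$.
3. For every $s$, delete the cuts in $B_s=\{a\in\mathcal A_s:a(x^s)>Q_s(x^s)\}$.
4. If $\sum_sp_sv_s\le\epsilon\Delta/2$, make $(\bar a_s-v_s)_s$ the incumbent and set $L\leftarrow L+\epsilon\Delta/2$.

---

A *round* is an execution of Steps 2–4. It is *serious* if $L$ increases, and *null* otherwise.

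Step 1 is an LP. Indeed, the last condition in (5) says that $b_s(x)\le(1-|\mu_s|)(q^s)^\top y$ holds on the LP feasible region of scenario $s$. By Farkas' lemma, this condition and (6) are linear after multipliers are introduced.

**Theorem 3.** *Algorithm 1 stops after at most $(4J+2)/\epsilon$ rounds. It returns one valid cut per scenario, and these cuts certify $z(\mathcal A)-\epsilon\Delta$.*

*Proof.* By (6) and the test in Step 4, the incumbent always certifies $L$. Valid cuts are never deleted. So when Step 1 is infeasible, Proposition 1 gives $z(\mathcal A)\le L+\epsilon\Delta$.

Every aggregate satisfies $\bar a_s\le f_s+\Delta_s$ on $P$. Hence (6) implies $L+\epsilon\Delta\le z_{\rm LP}+\Delta$, and there are at most $2/\epsilon-1$ serious rounds.

To count the null rounds, write

$$v_s=\big[b_s(x^s)-(1-|\mu_s|)Q_s(x^s)\big]+\sum_a\mu_{s,a}\big[a(x^s)-Q_s(x^s)\big].$$

Since $f_s\le Q_s$, the first bracket is nonpositive and every other bracket is at most $\Delta_s$. The brackets with $a\notin B_s$ are nonpositive. Therefore

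$$v_s\le\Delta_s\,\mu_s(B_s),\tag{7}$$

and a null round has $\sum_sw_s\mu_s(B_s)>\epsilon/2$.

Suppose a null round with weights $\mu$ is followed by a round with weights $\mu'$. The feasible region of Step 1 is convex and only shrinks, so $(\mu+\mu')/2$ was feasible when $\mu$ was chosen. Also $\mu_s'$ vanishes on $B_s$. Optimality of $\mu$ and Proposition 2 give

$$\sum_sw_sH(\mu_s)-\sum_sw_sH(\mu_s')\ge\sum_sw_s\mu_s(B_s)-\frac\epsilon4>\frac\epsilon4 .$$

The optimal value of Step 1 lies in $[0,J]$ and never increases. Thus there are at most $4J/\epsilon+1$ null rounds. ∎

## 4 Restricted Lagrangian Cuts

### 4.1 Spans of Benders Cuts

A subspace contains infinitely many cuts, with unbounded slopes. We replace them by a finite set whose size does not depend on the numerical data.

We use John's theorem [11]: a compact convex set of dimension $d$ contains an ellipsoid whose dilation by $d$ about its center contains the set.

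**Proposition 4.** *Let $0<\eta<1$. For every scenario $s$ and every subspace $V$ of dimension at most $K$, there is a set $\mathcal N_s(V)$ of at most*

$$\big(1+2(K+1)(n+2)/\eta^3\big)^{K+1}$$

*admissible cuts, defined without any solves, such that the following holds. Let $\mathcal V_s$ be any collection of such subspaces. Let $\mathcal A_s$ consist of all admissible cuts with slope in a member of $\mathcal V_s$, and let $\mathcal N_s=\bigcup_{V\in\mathcal V_s}\mathcal N_s(V)$. Then*

$$z(\mathcal N)\ge z(\mathcal A)-8\eta\Delta .$$

*Proof.* A tilde denotes subtraction of $b_s^0$. Thus $\tilde f_s=f_s-b_s^0\ge0$ on $P$. Put $u_s=\tilde f_s+\Delta_s$, so that $a$ is admissible exactly when $\tilde a\le u_s$ on $P$. Define

$$e(x)=c^\top x+\sum_sp_sb^0_s(x),\qquad D=\Big\{x\in P:e(x)+\sum_sp_s\tilde f_s(x)\le z_{\rm LP}+\Delta\Big\}.$$

For $x\in D$ we have

$$z_{\rm LP}\le e(x)\le z_{\rm LP}+\Delta,\qquad \sum_sp_su_s(x)\le2\Delta.\tag{8}$$

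Since $\Delta>0$, the convex set $D$ has the same dimension as $P$. Let $x^0$ be the center of its John ellipsoid. Then $x^0$ is in the relative interior of $P$, and

$$x':=x^0-(x-x^0)/n\in D\qquad\text{for all }x\in D.$$

*Construction.* Identify cuts that agree on $P$. Let $C$ be the set of admissible cuts $a$ with slope in $V$ and $\tilde a(x^0)\ge-\Delta_s/\eta^2$. These cuts are uniformly bounded above on $P$, and bounded below at a relative interior point. So $C$ is compact and convex, of dimension $d\le K+1$. If $C$ is empty, take $\mathcal N_s(V)=\emptyset$.

Otherwise choose affine coordinates in which $C$ contains the unit ball and lies in the concentric ball of radius $d$. Let $\delta=\eta^3/(n+2)$, and let $C'$ be a maximal $\delta$-separated subset of $C$. Comparing volumes gives $|C'|\le(1+2d/\delta)^d$. For $a\in C$, the point $(1-\delta)a$ in these coordinates lies in $C$, so it is within distance $\delta$ of $C'$. Consequently,

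$$\text{for each }a\in C\text{ there is }b\in C\text{ with }(1-\delta)a+\delta b\in C'.\tag{9}$$

Define $\mathcal N_s(V)=\{a'-\delta\Delta_s:a'\in C'\}$.

*Approximation.* Let $g_s$ and $k_s$ be the functions in (4) for $\mathcal A$ and $\mathcal N$, respectively. Fix $x\in D$ and put $\bar x=(1-\eta)x+\eta x^0$. We claim that

$$\tilde g_s(\bar x)\le\tilde k_s(x)+\eta\big(\Delta_s+u_s(x)+u_s(x')+u_s(x^0)\big).\tag{10}$$

Convexity gives $\tilde f_s(\bar x)\le\tilde k_s(x)+\eta u_s(x^0)$. It remains to bound $\tilde a(\bar x)$ for a valid $a\in\mathcal A_s$ with $\tilde a(\bar x)>\tilde f_s(\bar x)\ge0$.

If $u_s(x)\ge\Delta_s/\eta$, then $\tilde a(\bar x)\le\tilde f_s(\bar x)+\Delta_s\le\tilde f_s(\bar x)+\eta u_s(x)$, which suffices. Otherwise

$$\eta\,\tilde a(x^0)=\tilde a(\bar x)-(1-\eta)\tilde a(x)\ge-u_s(x)>-\Delta_s/\eta,$$

so $a$ belongs to the set $C$ of its subspace. With $b$ as in (9), the cut

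$$a''=(1-\delta)a+\delta(b-\Delta_s)$$

belongs to $\mathcal N_s$. It is valid, because $a$ is valid and $b-\Delta_s\le f_s$ on $P$. Since $x=(n+1)x^0-nx'$,

$$\tilde b(x)\ge-(n+1)\Delta_s/\eta^2-n\,u_s(x').$$

Together with $\tilde a(x)\le u_s(x)$ and the choice of $\delta$, this gives

$$\tilde a(x)=\tilde a''(x)+\delta\big(\tilde a(x)-\tilde b(x)+\Delta_s\big)\le\tilde k_s(x)+\eta\big(\Delta_s+u_s(x)+u_s(x')\big).$$

The right side is nonnegative, and $\tilde a(\bar x)\le(1-\eta)\tilde a(x)+\eta u_s(x^0)$. This proves (10).

By (8), $e(\bar x)\le e(x)+\eta\Delta$. Averaging (10) over the scenarios and using (8) again yields

$$z(\mathcal A)\le e(\bar x)+\sum_sp_s\tilde g_s(\bar x)\le c^\top x+\sum_sp_sk_s(x)+8\eta\Delta .$$

For $x\in P\setminus D$, we have $c^\top x+\sum_sp_sk_s(x)>z_{\rm LP}+\Delta\ge z(\mathcal A)$. Minimizing over $x\in P$ completes the proof. ∎

**Theorem 5.** *There is a deterministic algorithm that makes*

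$$O\Big(\frac K\epsilon\log\frac{nM}\epsilon\Big)$$

*solves per scenario and returns one valid cut per scenario, such that these cuts certify $z_K-\epsilon\Delta$.*

*Proof.* For each scenario, the slopes allowed in $z_K$ form a union of at most $M^K$ subspaces of dimension at most $K$. Apply Proposition 4 to them with $\eta=\epsilon/16$. The resulting families have $\log N=O(K\log(nM/\epsilon))$. Run Algorithm 1 on these families with accuracy $\epsilon/2$. ∎

For example, with the unit vectors as the dictionary, Theorem 5 matches all admissible cuts having at most $K$ nonzero coefficients in $O(\epsilon^{-1}K\log(n/\epsilon))$ rounds. If these cuts and the LP relaxation describe the convex hull of each scenario's epigraph, then $z_K=z_D$. In that case the full Lagrangian dual is approximated in this many rounds, even if its optimal multipliers are dense.

### 4.2 A Polynomial-Time Version

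The LPs used for Theorem 5 have $(nM/\epsilon)^{O(K)}$ weights per scenario. We can avoid this enumeration for convex combinations.

Let $b_{s,1},\dots,b_{s,M}$ be Benders cuts for scenario $s$, so $b_{s,k}\le f_s$ on $P$. Let $\mathcal A_s^+$ consist of the cuts

$$\sum_k\beta_kb_{s,k}+\lambda\Delta_s,\qquad\beta\ge0,\quad\sum_k\beta_k=1,\quad|\operatorname{supp}\beta|\le K,\quad0\le\lambda\le1.\tag{11}$$

The case $K=1$ corresponds to the strengthened Benders cuts of [21]. Let $\rho\ge2$ satisfy $f_s+\Delta_s-b_{s,k}\le\rho\Delta_s$ on $P$ for all $s$ and $k$. This number enters the count of solves only through an iterated logarithm.

**Theorem 6.** *There is a deterministic algorithm that makes*

$$O\Big(\frac K{\epsilon^2}\log\Big(M\log_2\frac{K\rho}\epsilon\Big)\Big)$$

*solves per scenario and returns cuts certifying $z(\mathcal A^+)-\epsilon\Delta$. Apart from the solves, its running time is polynomial in $1/\epsilon$ and in the encoding lengths of the input and the returned solutions.*

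*Proof.* It suffices to obtain error $2\epsilon\Delta$. Mix a valid cut (11), with weight $1-\epsilon/\rho$, with the average of the Benders cuts in its support. The result is valid, has the form (11), and is lower by at most $\epsilon\Delta_s$ on $P$. Its positive coefficients $\beta_k$ are at least $\epsilon/(K\rho)$. Hence the subfamily $\mathcal A'$ of cuts with this last property has $z(\mathcal A')\ge z(\mathcal A^+)-\epsilon\Delta$.

Let $I$ be the set of pairs $i=(k,t)$ with $1\le k\le M$ and $t=2^{-j}$, where $0\le j\le\lceil\log_2(K\rho/\epsilon)\rceil$. Define scaled slacks and their truncations by

$$\sigma_{s,i}(x,\theta)=t\,\frac{\theta-b_{s,k}(x)}{\Delta_s},\qquad\psi_{s,i}(x)=\min\{1,\sigma_{s,i}(x,Q_s(x))\}\in[0,1]\quad(x\in Z_s).$$

We run Algorithm 1 without Step 3 and with a different Step 1. The variables are affine functions $\bar a_s$, vectors $\gamma_s\in\mathbb R^I_+$ with $\sum_i\gamma_{s,i}\le2K$, and numbers $\lambda_s\in[0,1]$. The constraints are (6) and

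$$\bar a_s(x)-\theta\le\Delta_s\big(\lambda_s-\gamma_s^\top\sigma_s(x,\theta)\big)\qquad\text{for all }x\in P,\ \theta\ge f_s(x),\tag{12}$$

$$\gamma_s^\top\psi_s(x)\ge\lambda_s\qquad\text{for all }x\text{ returned so far for scenario }s.\tag{13}$$

We maximize $\sum_sw_sU(\gamma_s,\lambda_s)$, where $U(\gamma,\lambda)=-\sum_i\gamma_i\ln\gamma_i-\lambda^2$. This objective varies over an interval of length $O(K\log|I|)$.

*Correctness.* A cut below $f_s$ satisfies (12) and (13) with $\gamma_s=0$ and $\lambda_s=0$. Now take a valid cut of $\mathcal A_s'$. For each $k$ in its support, choose $t$ with $t\le\beta_k<2t$ and set $\gamma_{s,(k,t)}=\beta_k/t\in[1,2)$. Set the other entries to zero and let $\lambda_s=\lambda$. Then (12) holds with equality. For every $x\in Z_s$, validity gives

$$\gamma_s^\top\psi_s(x)\ge\min\{1,\gamma_s^\top\sigma_s(x,Q_s(x))\}\ge\lambda_s .$$

The constraints (12) and (13) are preserved by convex combinations. By Proposition 1, Step 1 is therefore feasible whenever $z(\mathcal A')>L+\epsilon\Delta$.

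*Number of rounds.* By (12), $\bar a_s\le f_s+\Delta_s$, so there are at most $2/\epsilon$ serious rounds. Put

$$\xi_s=\max\{0,\ \lambda_s-\gamma_s^\top\psi_s(x^s)\}\le1 .$$

Then (12) gives $v_s\le\Delta_s\xi_s$. So a null round has $\sum_sw_s\xi_s>\epsilon/2$.

Fix $s$ with $\xi_s>0$, drop this subscript, and write $\psi=\psi_s(x^s)$. Let $(\gamma',\lambda')$ be the solution in the next round, and define

$$d=(\gamma'-\gamma)^\top\psi,\qquad\chi=\sum_i\frac{(\gamma_i-\gamma_i')^2}{\max\{\gamma_i,\gamma_i'\}},$$

with $0/0=0$. The second derivative of $-t\ln t$ is $-1/t$, so

$$2U\Big(\frac{\gamma+\gamma'}2,\frac{\lambda+\lambda'}2\Big)-U(\gamma,\lambda)-U(\gamma',\lambda')\ge\frac\chi4+\frac{(\lambda-\lambda')^2}2.\tag{14}$$

By (13), $d+\lambda-\lambda'\ge\xi$. Thus $\lambda-\lambda'\ge\xi/2$ or $d\ge\xi/2$. In the second case, Cauchy–Schwarz and $\gamma^\top\psi\le1$ give

$$d^2\le\chi\,(\gamma+\gamma')^\top\psi\le\chi\,(2+d),$$

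and hence $\chi\ge\xi^2/10$. In both cases the right side of (14) is at least $\xi^2/40$.

The midpoint argument of Theorem 3 now shows that a null round lowers the optimal value by at least $\sum_sw_s\xi_s^2/40\ge\epsilon^2/160$. So there are $O(\epsilon^{-2}K\log|I|)$ rounds.

*Running time.* Replace the univariate terms of $U$ by concave piecewise linear functions with polynomially many rational pieces, changing $U$ by at most $\epsilon^2/2000$. A null round still lowers the optimal value by at least $\epsilon^2/160-\epsilon^2/500$. By Farkas' lemma applied to (6) and (12), Step 1 is then an LP of polynomial size. ∎

### 4.3 An Unknown Subspace

We next dispense with the dictionary. For a subspace $V$ and a number $R>0$, let $\mathcal A^V_s$ consist of the admissible cuts with slope in $V$ of Euclidean norm at most $R$. The subspace is the same for all scenarios. In this subsection, put $\rho=2+R\operatorname{diam}(P)/\min_s\Delta_s$.

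The next result concerns only the number of solves. The remaining computation is exponential.

**Theorem 7.** *For $K\le n$ there is a randomized algorithm that returns cuts certifying $z(\mathcal A^V)-\epsilon\Delta$ simultaneously for every $K$-dimensional subspace $V$. Its expected total number of solves is*

$$O\Big(\frac K\epsilon\Big(|S|\log\frac n\epsilon+n\log\frac{n\rho}\epsilon\Big)\Big).$$

*Proof.* It suffices to obtain error $10\epsilon\Delta$. Let $\Omega$ be the set of column spaces of $n\times K$ matrices with entries on a grid of spacing $1/\lceil n\rho/\epsilon\rceil$ in $[-1,1]$. Then $\ln|\Omega|=O(nK\log(n\rho/\epsilon))$.

Rounding an orthonormal basis of $V$ to the grid changes the matrix by at most $\epsilon/\rho$ in operator norm. Let $\omega\in\Omega$ be the resulting subspace. Every cut of $\mathcal A_s^V$ has a minorant on $P$ that has slope in $\omega$ and is lower by at most $\epsilon\Delta_s$. Let $\mathcal N_s^\omega=\mathcal N_s(\omega)$ be given by Proposition 4 with $\eta=\epsilon$. Then

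$$z(\mathcal N^\omega)\ge z(\mathcal A^V)-9\epsilon\Delta,$$

and these families have $J=O(K\log(n/\epsilon))$.

We keep one incumbent and one value $L$ for all $\omega$. In each iteration, solve Step 1 of Algorithm 1 for every $\mathcal N^\omega$, using the unweighted objective $\sum_sH(\mu_s)$. Discard $\omega$ if its problem is infeasible. Otherwise let $E_\omega\in[0,|S|J]$ be its optimal value, attained by weights $\mu^\omega$ and aggregates $\bar a_s^\omega$. Stop when no $\omega$ remains. Proposition 1 then gives the required bound.

If some $\omega$ remains, let $\nu_\omega$ be probabilities proportional to $e^{E_\omega}$. The cuts $\bar a_s=\sum_\omega\nu_\omega\bar a_s^\omega$ satisfy (6). We use them as follows.

- Draw one scenario $s$ with probability $w_s$ and solve (3) with $\bar a_s$. Delete from each $\mathcal N_s^\omega$ the set $B_s^\omega$ of cuts violated by the solution.
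- Independently, with probability $1/|S|$, solve (3) with $\bar a_s$ for every scenario and execute Step 4.

An iteration uses two solves in expectation.

Call an iteration *good* if $\sum_sp_sv_s(\bar a_s)\le\epsilon\Delta/2$. A good iteration raises $L$ with probability $1/|S|$, and $L$ rises at most $2/\epsilon$ times. So the expected number of good iterations is at most $2|S|/\epsilon$.

Consider any other iteration. For the sampled scenario, let

$$\zeta=\max\Big\{0,\ \sum_\omega\nu_\omega\mu_s^\omega(B_s^\omega)-\frac\epsilon4\Big\}\le1 .$$

The derivation of (7) gives $v_s(\bar a_s)\le\Delta_s\sum_\omega\nu_\omega\mu_s^\omega(B_s^\omega)$. Hence $\zeta$ has conditional expectation at least $\epsilon/4$.

By Proposition 2 and the midpoint argument, each $\omega$ is either discarded next or has $E_\omega$ reduced by at least $\max\{0,\mu_s^\omega(B_s^\omega)-\epsilon/4\}$. Since $e^{-t}\le1-t/2$ on $[0,1]$, the sum $\sum_\omega e^{E_\omega}$ is multiplied by at most $1-\zeta/2\le e^{-\zeta/2}$.

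This sum starts at no more than $|\Omega|e^{|S|J}$, never increases, and is at least $1$ until the algorithm stops. The values $\zeta$ therefore total at most $2(\ln|\Omega|+|S|J)+1$. So the expected number of iterations that are not good is $O((\ln|\Omega|+|S|J)/\epsilon)$. ∎

## 5 Lower Bounds

The algorithms in this section may perform arbitrary computation, solve (3) for arbitrary cuts, and output any finite number of cuts. An output *attains* $L$ if all its cuts are valid and its bound (4) is at least $L$. The instances have $P=[0,1]^n$ and binary first-stage variables. MIP formulations are given in the Appendix.

### 5.1 Arbitrary Algorithms

We use a resisting-oracle argument in the tradition of [17]; see also [6, 20]. Here the hard functions must be Lagrangian duals of SIPs with a common LP relaxation, and the good cuts must be spanned by few Benders cuts.

**Theorem 8.** *Let $\epsilon\le1/128$, $M\ge(K/\epsilon)^2$ and $|S|\ge2$. Consider instances with $n\le M$, dictionaries of at most $M$ Benders slopes, and $\Delta_s=1$ for all $s$.*

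1. *A deterministic algorithm that always attains $z_K-\epsilon\Delta$ makes $\Omega(|S|K\epsilon^{-1}\log M)$ solves on some instance.*
2. *A randomized algorithm that attains $z_K-\epsilon\Delta$ with probability at least $1/2$ on every instance makes $\Omega\big(|S|K\epsilon^{-1}\log M/\log(1/\epsilon)\big)$ solves in expectation on some instance.*

*In the hard instances every valid cut is admissible, $z_{\rm LP}=0$, and $z_K=z_D=z_{\rm IP}=1/2$.*

*Proof.* Let $r=8\lfloor1/(128\epsilon)\rfloor$, so that $1/(32\epsilon)\le r\le1/(16\epsilon)$. For an integer $\ell$ chosen below, the variables $x_{g,i}$ form $G=K\ell$ groups of size $r$. The groups form $K$ blocks of $\ell$ groups each.

*The instances.* Let $c=0$. The scenarios are $0,1,\dots,m$, with $p_0=1/2$ and $p_s=1/(2m)$ for $s\ge1$. Set

$$Q_0(x)=f_0(x)=-\sum_g\min_ix_{g,i},\qquad f_s(x)=f(x):=\sum_g\max_ix_{g,i}\quad(s\ge1).$$

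In each scenario $s\ge1$, some coordinates are secretly *marked*. For binary $x$, let $Q_s(x)=f(x)$ if $x$ is the unit vector of a marked coordinate, and $Q_s(x)=f(x)+1$ otherwise.

Clearly $z_{\rm LP}=0$. Every $x\in P$ is the average over $t\in[0,1]$ of the binary vectors $\mathbf 1[x\ge t]$. The values $f(x)$ and $f_0(x)$ are the corresponding averages. Hence valid cuts have depth at most $1$, and at most $0$ in scenario $0$.

Fix a set of words $\mathcal C\subseteq\{1,\dots,r\}^\ell$. For each block and each word $(i_g)\in\mathcal C$, the sum of $x_{g,i_g}$ over the groups of that block is a Benders cut. The slopes of these cuts form the dictionary for every $s\ge1$. We make the following choices.

- For part 1, let $\ell=\lfloor\log_4(M/(Kr))\rfloor$, and allow at most $r/2$ marks per group. Choose $\mathcal C$ to meet every product of $\ell$ subsets of size at least $r/2$. A random list of $r\ell2^\ell\le r4^\ell$ words fails to do so with probability at most $2^{r\ell}e^{-r\ell}<1$.
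- For part 2, let $\ell=\lfloor\log_r(M/K)\rfloor$ and let $\mathcal C$ contain all words. Each group of each scenario has exactly one unmarked coordinate, chosen uniformly and independently.

In both cases $K|\mathcal C|\le M$ and $n=Gr\le M$. The assumption on $M$ gives $\ell=\Omega(\log M)$ in part 1 and $\ell=\Omega(\log M/\log r)$ in part 2.

In every scenario $s\ge1$, each block has a word of $\mathcal C$ that uses only unmarked coordinates. Together these words give a valid cut $1+\sum_gx_{g,i_g}$, whose slope is a sum of $K$ dictionary vectors. With $f_0$, these cuts show that $z_K\ge1/2$. The solution $x=0$ has cost $1/2$, so $z_K=z_D=z_{\rm IP}=1/2$.

*What a successful output reveals.* Let $\hat x=(1/2,\dots,1/2)$. We may assume that for each $s\ge1$ the output contains the cut $\sum_gx_{g,1}$, which equals $f$ at $\hat x$. Let $a_s$ be an output cut that is largest at $\hat x$. In each group, say that the output *names* the first coordinate at which the slope of $a_s$ is largest.

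Write $a_s(\hat x)=G/2+1-\delta_s$. If the output attains $1/2-\epsilon$, then the $\delta_s$ are nonnegative and have average at most $2\epsilon$. At least $m/2$ scenarios therefore have $\delta_s\le4\epsilon\le1/(4r)$.

Fix such a scenario. Write $a_s(x)=\tau+\pi^\top x$ and $d_g=\sum_i\pi_{g,i}-1$. The value at $\hat x$ gives

$$\tau=1-\delta_s-\tfrac12\sum_gd_g .$$

Validity at the indicator vector of the groups with $d_g>0$ gives $\tau\le1-\sum_g\max\{d_g,0\}$. It follows that $\sum_g|d_g|\le2\delta_s$ and $\tau\ge1-2\delta_s$.

At a marked coordinate, validity gives $\pi_{g,i}\le1-\tau\le1/(2r)$. The largest coefficient in each group is at least $(1-2\delta_s)/r>1/(2r)$. Hence

$$\text{a successful output names at least }mG/2\text{ unmarked coordinates.}\tag{15}$$

*What a solve reveals.* A solve for scenario $0$ reveals nothing. For $s\ge1$, list the pairs $(x,\theta)=(x,f(x)+1)$ for all binary $x$, and the pairs $(e_j,1)$ for all unit vectors $e_j$. Sort them by decreasing $a(x)-\theta$, with a fixed rule for ties.

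Scan the list. At a pair $(e_j,1)$, *probe* whether $j$ is marked, and stop if it is. At a pair of the first kind, stop. Since $(e_j,1)$ precedes $(e_j,2)$, the final pair is a correct answer to (3). Thus a solve can be simulated by probes, at most one of which is answered "marked".

*Part 1.* In each group of each scenario, answer "marked" for the first $r/2$ distinct coordinates probed, and "unmarked" for the others. When the algorithm stops, mark the named coordinate in every group that has fewer than $r/2$ marks. Leave all remaining coordinates unmarked. This defines an instance consistent with all the answers.

In this instance, a named coordinate is unmarked only if its group produced $r/2$ answers "marked". By (15), the algorithm makes at least $mGr/4$ solves.

*Part 2.* After the algorithm stops, probe in each group the named coordinate and then all the others. Let $R_{s,g}$ be the number of distinct coordinates of the group that are probed before its unmarked one. Given the random bits and all other groups, the probes follow a fixed order until the unmarked coordinate is found. So $R_{s,g}$ is uniform on $\{0,\dots,r-1\}$.

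If the named coordinate is unmarked, the group produced at least $R_{s,g}$ answers "marked" during the run. By (15), the expected number of such groups is at least $mG/4$. The expected number of groups with $R_{s,g}<r/8$ is $mG/8$. The expected number of solves is therefore at least $mGr/64$.

Substituting $G=K\ell$ and $r=\Theta(1/\epsilon)$ proves both parts. ∎

In the range of Theorem 8 we have $\log(nM/\epsilon)=O(\log M)$. Theorems 5 and 8 therefore show that the deterministic complexity is

$$\Theta\Big(\frac{|S|\,K\log M}{\epsilon}\Big).$$

Since $n=Gr$, the proof also shows that approximating the unrestricted bound $z_D$ can require $\Omega(n|S|)$ solves, even for constant $\epsilon$ and with randomization.

### 5.2 Algorithms That Add Only Restricted Cuts

The cuts returned by Algorithm 1 are averages over many subspaces, and generally lie in none of them. This is unavoidable, even if subspaces of dimension much larger than $K$ are allowed.

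**Proposition 9.** *Let $K\le K'<M$. There is a distribution over instances with $n=M$, a dictionary of $M$ Benders slopes, and $z_K-z_{\rm LP}=\Delta=1$, with the following property. Suppose an algorithm makes at most $t$ solves, and each output cut has its slope in the span of $K'$ dictionary vectors. Then it attains a value above $z_{\rm LP}$ with probability at most $(t+1)(K'/M)^K$.*

*Proof.* Take one scenario, $c=-\mathbf 1$, and $f(x)=\max\{0,x_1-1,\dots,x_M-1\}$. This function vanishes on $P$, and the unit vectors are Benders slopes. They form the dictionary.

Choose a uniformly random set $F$ of $K$ coordinates. For binary $x$, let $Q(x)=1$ if the support of $x$ contains $F$ or has more than $K'$ elements. Let $Q(x)=0$ otherwise. Then $z_{\rm LP}=-M$, and the valid cut $1-\sum_{j\in F}(1-x_j)$ gives $z_K=-M+1$.

Fix the random bits and a rule for breaking ties in (3). Run the algorithm against the function $Q^\circ$ that is $1$ on supports larger than $K'$ and $0$ elsewhere. Since $Q\ge Q^\circ$, each answer is unchanged for $Q$ unless its support has at most $K'$ elements and contains $F$. For each solve this has probability at most

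$$\binom{K'}K\Big/\binom MK\le(K'/M)^K.$$

To improve on $z_{\rm LP}$, the output must contain a cut that is positive at $\mathbf 1$. If the run against $Q^\circ$ outputs such a cut, fix one. It takes the same positive value at the indicator vector of the support of its slope. So it is valid for $Q$ only if that support contains $F$, which again has probability at most $(K'/M)^K$. A union bound completes the proof. ∎

On these instances, restricted separation needs $\Omega((M/K)^K)$ solves to close any of the gap with constant probability, whatever rule selects the subspaces. Theorem 5 closes half of the gap with $O(K\log M)$ solves.

## 6 Conclusion

We have shown that the bound of all Lagrangian cuts spanned by $K$ Benders cuts can be approximated without selecting a subspace. The number of scenario MIPs is linear in $K$ and logarithmic in the number of Benders cuts and first-stage variables. In the range of Theorem 8 it is optimal for deterministic algorithms that treat the MIP solver as a black box.

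Our error is measured against the integrality gaps of the scenario MIPs, whose average can exceed $z_K-z_{\rm LP}$. We do not bound $z_D-z_K$; the evidence that it is small is the computational study in [8]. Two directions for further work are to decide whether Theorem 6 extends to combinations with arbitrary signs, and to test aggregated cuts computationally, including in the multistage setting of [21].

## Appendix: Formulations of the Hard Instances

The function $f$ in Theorem 8 is the value of

$$\min\Big\{\sum_gy_g:\ y_g\ge0,\ y_g\ge x_{g,i}\text{ for all }g,i\Big\}.$$

Each dictionary cut comes from a dual solution of this LP that is optimal at $x=0$. The function $f_0$ is the value of $\min\{\sum_gy_g:y_g\ge-x_{g,i}\text{ for all }g,i\}$. The function $f$ in Proposition 9 is the value of $\min\{y:y\ge0,\ y\ge x_j-1\text{ for all }j\}$.

In both constructions, the extra unit of cost is due when $\alpha(x)\ge1$ for some $\alpha$ in a list of integer affine functions, each at most $n$ on $P$.

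- In Theorem 8 the list consists of $1-\sum_jx_j$, $\ \sum_jx_j-1$, and $x_j$ for every unmarked $j$.
- In Proposition 9 it consists of $\sum_{j\in F}x_j-K+1$ and $\sum_jx_j-K'$.

Add a binary variable $y_0$ of cost $1$, a binary variable $u$, a continuous variable $v\ge0$, and the constraints

$$v\le2u,\qquad v\le2-2u,\qquad n(y_0+v)\ge\alpha(x)\quad\text{for every }\alpha\text{ in the list}.$$

Integrality of $u$ forces $v=0$, which gives the required recourse function. The LP relaxation admits $u=1/2$, $v=1$, $y_0=0$. Its value is therefore $f$, independently of the hidden data.
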